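\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KR}{KR}

\begin{document}

\title{Relative Optimal Transport and Quasiconformal Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
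The measures on a metric pair that have a finite $p$-th moment about the reservoir form a Riesz cone, metrized by the relative $p$-Wasserstein distance. We determine how much of the pair can be recovered from the order and the metric. For domains in $\R^n$, $n\neq 4$, with the boundary as reservoir, the answer is the quasiconformal type. Two such cones admit an order isomorphism that is a uniform homeomorphism on bounded sets if and only if the domains are quasiconformally equivalent, and if and only if their Kantorovich-Rubinstein spaces are isomorphic as ordered normed spaces. In $\R^4$ the first condition implies neither of the others. For $n\neq4$ we also classify the cones for all H\"older exponents. For fixed $p$, the classification changes from quasiconformal to bi-Lipschitz at the exponent $1/p$. In the plane, conformal maps act on Kantorovich-Rubinstein spaces with norm at most $5$, and this constant is sharp.
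\end{abstract}

\subjclass{Primary: 49Q22, 30C65; Secondary: 46A40, 46B80, 57K40}

\maketitle

\tableofcontents

\section{Introduction}

A metric pair $(X,d,A)$ is a metric space with a closed subset $A$, where mass may be deposited or collected for the price of carrying it there. Extending the Euclidean theory of Figalli and Gigli \cite{FG} and Divol and Lacombe \cite{DL}, Bubenik and Elchesen \cite{BE} associate to such a pair a Riesz cone of measures $\M_p^+(X,A)$ and a relative Wasserstein distance $W_p$. For $p=1$, the cone generates a Riesz space $\M_1(X,A)$ with a Kantorovich-Rubinstein norm.

They observe that this norm is not a lattice norm. So the order and the metric are separate pieces of structure, and we ask what the two together remember about the pair. When are two of these ordered metric spaces isomorphic?

Since transport costs are made from distances, one might expect the answer to be bi-Lipschitz equivalence. But the reservoir allows a change in distance to be offset by a change in mass, at a rate that varies from point to point. For Euclidean domains, what survives is the quasiconformal type, except in dimension four.

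\subsection*{Summary of our results}

An \emph{order isomorphism} is a bijection $T$ such that $\mu\le\nu$ if and only if $T\mu\le T\nu$. It is not assumed to be additive or homogeneous. Call it \emph{uniform} if $T$ and $T^{-1}$ are uniformly continuous on bounded sets.

Let $n\geq2$, let $\Omega,\Omega'\subsetneq\R^n$ be domains, and let $A,B$ be their complements. Write $\M_p^+(\Omega)$ for $\M_p^+(\R^n,A)$, and similarly for $\M_1(\Omega)$. The Riesz space of Lipschitz functions vanishing on $A$ is $\Lip(\R^n,A)$, and $d_A$ is the distance to $A$. No regularity or boundedness of the domains is assumed.

\begin{theorem}[Section \ref{sec:uniform}]\label{thm:main}
Assume that $n\neq4$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a quasiconformal homeomorphism $\Omega\to\Omega'$.
\item There is a linear order isomorphism $\M_1(\Omega)\to\M_1(\Omega')$ that is bounded and has a bounded inverse.
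\item The Riesz spaces $\Lip(\R^n,A)$ and $\Lip(\R^n,B)$ are isomorphic.
\item For all $p,q\in[1,\infty)$ there is a uniform order isomorphism $\M_p^+(\Omega)\to\M_q^+(\Omega')$.
\item For some $p,q\in[1,\infty)$ there is a uniform order isomorphism $\M_p^+(\Omega)\to\M_q^+(\Omega')$.
\end{enumerate}
\end{theorem}

For example, all simply connected proper subdomains of the plane have isomorphic cones. In $\R^3$, the cones of a ball and an infinite circular cylinder are isomorphic, while the cones of a ball and the slab $\R^2\times(0,1)$ are not; see \cite{GV} for the quasiconformal types of these domains. The restriction on the dimension cannot be removed.

\begin{theorem}[Section \ref{sec:four}]\label{thm:four}
There are bounded domains in $\R^4$ for which (d) and (e) hold and (a), (b) and (c) fail.
\end{theorem}

Thus a uniform order isomorphism can always be replaced with a linear one exactly when $n\neq4$. Next we determine the possible H\"older exponents. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

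\begin{theorem}[Section \ref{sec:holder}]\label{thm:holder}
Assume that $n\neq4$. Let $1\le p\le q<\infty$ and $\alpha,\beta\in(0,1]$. Consider order isomorphisms $T:\M_p^+(\Omega)\to\M_q^+(\Omega')$ such that, on bounded sets, $T$ is $\alpha$-H\"older and $T^{-1}$ is $\beta$-H\"older.
\begin{enumerate}
\item If $\alpha\le1/q$ and $\beta\le1/p$, then $T$ exists if and only if $\Omega$ and $\Omega'$ are quasiconformally equivalent.
\item If $\alpha>p/q$, then $T$ does not exist.
\item In all other cases, $T$ exists if and only if there is a quasiconformal homeomorphism $\varphi:\Omega\to\Omega'$ with $(d_B\circ\varphi)^q\asymp d_A^p$. For $p=q$ this holds if and only if the domains are bi-Lipschitz equivalent in their inner (path) metrics.
\end{enumerate}
\end{theorem}

At the two ends of this scale, and in every dimension, bicontinuous order isomorphisms classify domains up to homeomorphism (Theorem \ref{thm:pairs}), and for $p=q$ isometric ones classify them up to similarity (Proposition \ref{prop:isometry}).

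In the plane we have quantitative results. Let $K(\Omega,\Omega')$ be the infimum of the dilatations of quasiconformal homeomorphisms $\Omega\to\Omega'$. Let $D(\Omega,\Omega')$ be the infimum of $\norm{T}\norm{T^{-1}}$ over the maps in Theorem \ref{thm:main}(b).

\begin{theorem}[Section \ref{sec:plane}]\label{thm:plane}
Let $n=2$.
\begin{enumerate}
\item Let $\varphi:\Omega\to\Omega'$ be conformal, with inverse $\psi$. Then $T_\varphi\mu=\varphi_*(|\varphi'|^{-1}\mu)$ defines a linear order isomorphism $\M_1(\Omega)\to\M_1(\Omega')$ with inverse $T_\psi$, and
\[
\norm{T_\varphi}=1+\sup_{z\in\Omega'}d_B(z)\left|\frac{\psi''(z)}{\psi'(z)}\right|\le5 .
\]
The value $5$ is attained.
\item There is an absolute constant $C$ such that $K(\Omega,\Omega')\le D(\Omega,\Omega')\le C\,K(\Omega,\Omega')^C$.
\end{enumerate}
\end{theorem}

The proofs rest on two results for general metric pairs. Multiplication by $d_A^p$ turns $W_p$, up to H\"older equivalence on bounded sets, into a metric that does not depend on $p$ (Proposition \ref{prop:comparison}). In the absence of isolated points, every bicontinuous order isomorphism is a weighted push-forward (Theorem \ref{thm:structure}). Together these classify the cones of metric pairs (Theorem \ref{thm:pairs}). The deep results that we import are the approximation theorem of Tukia and V\"ais\"al\"a \cite{TV} and, for Theorem \ref{thm:four}, the work of Donaldson and Sullivan \cite{DS} along with the topology of $4$-manifolds. We do not settle whether (a) implies (b) when $n=4$.

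\subsection*{Application to topological data analysis}

Persistence diagrams and their expectations are measures on a half-plane, relative to the diagonal \cite{DL}. Use the Euclidean ground metric. For a M\"obius map $\psi$ with pole $z_0\notin\Omega'$ we have $|\psi''/\psi'|=2/|z-z_0|$. So by Theorem \ref{thm:plane}, the Cayley transform carries signed persistence measures to measures on a disc, preserving sums and the order and changing the norm by a factor of at most $3$. No truncation of the parameter range is needed. For $p>1$ there is no comparable change of coordinates. By Lemma \ref{lem:weight}, a bicontinuous order isomorphism onto the $W_p$ cone of a bounded domain cannot be H\"older with an exponent above $1/p$.

\subsection*{Related work}

The closest earlier work is the linear theory for $p=1$. Weaver \cite[Theorems 2.20, 6.22 and 6.23]{We} identified the lattice of Lipschitz functions on a pointed metric space with the lattice of all Lipschitz functions on a bounded space. Albiac, Ansorena, C\'uth and Doucha \cite[Theorem 2.10]{AACD} proved the predual statement. For the pointed space $X/A$, their bounded metric is equivalent to our metric $\rho_A$. So the case $p=1$ of Proposition \ref{prop:comparison} is essentially theirs, and the classification of \emph{linear} order isomorphisms in terms of $\rho_A$ is implicit in their work and in the Banach-Stone theorem of Garrido and Jaramillo \cite{GJ}. Nonlinear order isomorphisms of spaces of functions are studied by Leung and Tang \cite{LT}. To our knowledge, the nonlinear classification of the cones, the H\"older thresholds, and the connection with quasiconformal equivalence have not appeared before.

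Algebraic descriptions of quasiconformal equivalence go back to Nakai \cite{Na} and Lewis \cite{Lw}, who used Royden algebras, and to Vodop'yanov and Gol'dshtein \cite{VG}, who used lattices of Sobolev functions. Those spaces are built from the conformally invariant integral $\int|\nabla f|^n$. In Theorem \ref{thm:main} the exponents are unrelated to the dimension.

For the topology and geodesic geometry of $\M_p^+(X,A)$ see \cite{FG,DL,Ch}. Proposition \ref{prop:comparison} is a quantitative form of the description of $W_p$-convergence in \cite{DL}.

\section{Background}

Here we set up notation and state the results that we quote. All metric pairs $(X,d,A)$ and $(Y,d,B)$ are complete and separable, and $A$ and $B$ are nonempty proper closed subsets. Put $U=X\setminus A$ and $V=Y\setminus B$. Let $p,q\in[1,\infty)$, and write $\mu(f)=\int f\,d\mu$.

\subsection{Relative Wasserstein distances}

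We identify $\M_p^+(X,A)$ with the set of Borel measures $\mu$ on $U$ such that $\mu(d_A^p)<\infty$, ordered setwise. These measures are $\sigma$-finite and tight. Let
\[
d_p(x,y)=\min\bigl(d(x,y),\,(d_A(x)^p+d_A(y)^p)^{1/p}\bigr).
\]
A \emph{partial coupling} of $\mu$ and $\nu$ is a Borel measure $\gamma$ on $U\times U$ whose marginals satisfy $\gamma_1\le\mu$ and $\gamma_2\le\nu$. The relative $p$-Wasserstein distance is given by
\begin{equation}\label{eq:Wp}
W_p(\mu,\nu)^p=\inf_\gamma\bigl(\gamma(d_p^p)+R(\gamma)\bigr),\qquad
R(\gamma)=(\mu-\gamma_1)(d_A^p)+(\nu-\gamma_2)(d_A^p).
\end{equation}

\begin{remark}
Two distances, $\hat W_p$ and $W_p$, are defined in \cite{BE}. Restricting couplings to $U\times U$ shows that \eqref{eq:Wp} is the first. The second allows only those $\gamma$ that are concentrated on $\{d_A>\eps\}^2$ for some $\eps>0$. The cost of $\gamma$ equals
\[
\mu(d_A^p)+\nu(d_A^p)-\int\bigl(d_A(x)^p+d_A(y)^p-d_p(x,y)^p\bigr)\,d\gamma,
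\]
and the integrand is nonnegative. So the two distances agree, by monotone convergence.
\end{remark}

The triangle inequality is proved in \cite{BE}. Since $W_p(\mu,0)^p=\mu(d_A^p)$, a set of measures is bounded exactly when its moments are bounded. For $x,y\in U$ and $s\geq t\geq0$, \eqref{eq:Wp} gives
\begin{equation}\label{eq:dirac}
W_p(s\delta_x,t\delta_y)^p=t\,d_p(x,y)^p+(s-t)\,d_A(x)^p .
\end{equation}

The Riesz space $\M_1(X,A)$ consists of the formal differences of elements of $\M_1^+(X,A)$. For $X=\R^n$ it is normed by
\begin{equation}\label{eq:KR}
\norm{\mu-\nu}_{\KR}=W_1(\mu,\nu)=\sup\{\mu(f)-\nu(f)\mid f\in\Lip(X,A),\ L(f)\le1\},
\end{equation}
where $L(f)$ is the Lipschitz number \cite{BE}.

\subsection{The distance ratio metric and the flat metric}

For $x,y\in U$, let $\ell=\ell(x,y)$ be the smaller and $m=m(x,y)$ the larger of $d_A(x)$ and $d_A(y)$. The \emph{distance ratio metric} and its truncation are
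\[
j_A(x,y)=\log\Bigl(1+\frac{d(x,y)}{\ell}\Bigr),\qquad \rho_A=\min(j_A,2).
\]
The triangle inequality holds because $d_A(y)\le d_A(x)+d(x,y)$ gives
\[
1+\frac{d(x,z)}{d_A(x)}\le\Bigl(1+\frac{d(x,y)}{d_A(x)}\Bigr)\Bigl(1+\frac{d(y,z)}{d_A(y)}\Bigr).
\]
Since $m\le\ell+d(x,y)$, we also have
\begin{equation}\label{eq:log}
\log(m/\ell)\le j_A(x,y).
\end{equation}
It follows that $\rho_A$ is complete and induces the given topology on $U$.

Let $\M^+(U)$ be the set of finite Borel measures on $U$. Its \emph{flat metric} is
\begin{align}
F_A(\sigma,\tau)&=\inf_\eta\bigl(\eta(\rho_A)+(\sigma-\eta_1)(U)+(\tau-\eta_2)(U)\bigr)\label{eq:primal}\\
&=\sup\{\sigma(f)-\tau(f)\mid |f|\le1,\ f\text{ is $1$-Lipschitz for }\rho_A\},\label{eq:dual}
\end{align}
where $\eta$ ranges over the partial couplings of $\sigma$ and $\tau$. To see the equality, adjoin a point $*$ at distance $1$ from all of $U$ and apply classical Kantorovich-Rubinstein duality to $\sigma+\tau(U)\delta_*$ and $\tau+\sigma(U)\delta_*$. The flat metric induces the weak topology, in which the finitely supported measures are dense \cite[Chapter 8]{Bo}. From \eqref{eq:primal},
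\begin{equation}\label{eq:flatdirac}
F_A(s\delta_x,t\delta_y)=|s-t|+\min(s,t)\,\rho_A(x,y).
\end{equation}

\subsection{Quasiconformal, quasihyperbolic and solid maps}\label{sec:qc}

A homeomorphism $\varphi:\Omega\to\Omega'$ is \emph{quasiconformal} if its linear dilatation
\[
H_\varphi(x)=\limsup_{r\to0}\frac{\max_{|y-x|=r}|\varphi(y)-\varphi(x)|}{\min_{|y-x|=r}|\varphi(y)-\varphi(x)|}
\]
is bounded. It may reverse orientation. The term $K$-quasiconformal has its usual meaning, and in the plane $H_\varphi\le K$ implies that $\varphi$ is $K$-quasiconformal \cite[\S34]{Va}.

The \emph{quasihyperbolic metric} $k_\Omega$ is the length metric with density $1/d_A$. It satisfies $j_A\le k_\Omega$ (see \cite{GO}). Integrating along a segment shows that $k_\Omega(x,y)\le2|x-y|/d_A(x)$ if $|x-y|\le d_A(x)/2$. Hence $k_\Omega\le3j_A$ wherever $j_A\le\log\frac32$, and so
\begin{equation}\label{eq:jk}
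\rho_A\le\min(k_\Omega,2)\le5\rho_A .
\end{equation}
Also,
\begin{equation}\label{eq:density}
\lim_{y\to x}\frac{k_\Omega(x,y)}{|x-y|}=\frac1{d_A(x)} .
\end{equation}

A homeomorphism $\Omega\to\Omega'$ is \emph{solid} if it and its inverse are uniformly continuous for the quasihyperbolic metrics. It is \emph{quasihyperbolic} if it is bi-Lipschitz for them. By \eqref{eq:jk}, and because these are length metrics, we may use $\rho_A$ and $\rho_B$ in both definitions. We have
\begin{equation}\label{eq:chain}
\text{quasihyperbolic}\implies\text{quasiconformal}\implies\text{solid}.
\end{equation}
The first implication follows from \eqref{eq:density}. The second is due to Gehring and Osgood \cite[Theorem 3]{GO}, who show that the moduli of continuity of a $K$-quasiconformal map depend only on $n$ and $K$. The following partial converse builds on work of Sullivan.

\begin{theorem}[Tukia and V\"ais\"al\"a {\cite[\S7]{TV}}]\label{thm:TV}
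Let $n\neq4$, let $\varphi:\Omega\to\Omega'$ be a solid homeomorphism between proper subdomains of $\R^n$, and let $\eps>0$. Then there is a quasihyperbolic homeomorphism $\Phi:\Omega\to\Omega'$ with $k_{\Omega'}(\Phi(x),\varphi(x))\le\eps$ for all $x$. Its bi-Lipschitz constant depends only on $n$, $\eps$ and the quasihyperbolic moduli of continuity of $\varphi$ and $\varphi^{-1}$.
\end{theorem}

By \eqref{eq:log}, this map satisfies
\begin{equation}\label{eq:samedist}
d_B\circ\Phi\asymp d_B\circ\varphi .
\end{equation}

\section{Comparison with the flat metric}

The map $\mu\mapsto d_A^p\mu$ is an order isomorphism from $\M_p^+(X,A)$ to $\M^+(U)$. In this section we estimate its effect on distances. It plays the role that the Mazur map plays for $L^p$ spaces.

\begin{lemma}\label{lem:pointwise}
On $U\times U$ we have $\frac14\rho_A\le d_p/m\le2\rho_A$ and $1-(\ell/m)^p\le p\,\rho_A$.
\end{lemma}

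\begin{proof}
Let $r=d(x,y)/m$. Then $\min(r,1)\le d_p/m\le\min(r,2)$. By concavity of the logarithm,
\[
\rho_A\geq\log(1+\min(r,2))\geq\tfrac12\min(r,2).
\]
If $r\le\frac12$, then $\ell\geq m/2$, so $\rho_A\le d(x,y)/\ell\le2r$. If $r\geq\frac12$, then $\rho_A\le2\le4\min(r,1)$. This proves the first statement. For the second, use $1-(\ell/m)^p\le\min(1,p\log(m/\ell))$ and \eqref{eq:log}.
\end{proof}

\begin{proposition}\label{prop:comparison}
Let $\mu,\nu\in\M_p^+(X,A)$ and $M=\mu(d_A^p)+\nu(d_A^p)$. Then
\[
\frac{1}{p+4}\,W_p(\mu,\nu)^p\le F_A(d_A^p\mu,d_A^p\nu)\le4(p+1)\,M^{1-1/p}\,W_p(\mu,\nu).
\]
Hence $\mu\mapsto d_A^p\mu$ is a uniform order isomorphism under which bounded sets correspond. For $p=1$ it is bi-Lipschitz.
\end{proposition}

\begin{proof}
Let $\eta$ be a partial coupling of $d_A^p\mu$ and $d_A^p\nu$. Its cost in \eqref{eq:primal} is $\eta(\rho_A)+M-2\eta(1)$. The measure $m^{-p}\eta$ is a partial coupling of $\mu$ and $\nu$, and its cost in \eqref{eq:Wp} is
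\[
\eta\bigl((d_p/m)^p+1-(\ell/m)^p\bigr)+M-2\eta(1).
\]
Since $d_p/m\le2^{1/p}$, we have $(d_p/m)^p\le2d_p/m$. By Lemma \ref{lem:pointwise} the integrand is at most $(p+4)\rho_A$. As $M\geq2\eta(1)$, the first inequality follows.

Now let $\gamma$ be a partial coupling of $\mu$ and $\nu$ and let $R=R(\gamma)$, so that $M=\gamma(m^p+\ell^p)+R$. The measure $\ell^p\gamma$ is a partial coupling of $d_A^p\mu$ and $d_A^p\nu$. By Lemma \ref{lem:pointwise}, its cost is
\[
\gamma(\ell^p\rho_A)+\gamma(m^p-\ell^p)+R\le(p+1)\gamma(m^p\rho_A)+R\le4(p+1)\bigl(\gamma(m^{p-1}d_p)+R\bigr).
\]
By H\"older's inequality,
\[
\gamma(m^{p-1}d_p)+R\le\bigl(\gamma(m^p)+R\bigr)^{1-1/p}\bigl(\gamma(d_p^p)+R\bigr)^{1/p}\le M^{1-1/p}\bigl(\gamma(d_p^p)+R\bigr)^{1/p}.
\]
Take the infimum over $\gamma$. For the last statement, note that $F_A(d_A^p\mu,0)=W_p(\mu,0)^p$.
\end{proof}

\section{Order isomorphisms}

In this section we describe the bicontinuous order isomorphisms between the cones of two metric pairs and read off their moduli of continuity.

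\subsection{Weighted push-forwards}

\begin{definition}\label{def:T}
Let $\varphi:U\to V$ be a homeomorphism and let $u:U\to(0,\infty)$ be continuous with $u\asymp1$. Define $T_{\varphi,u}:\M_p^+(X,A)\to\M_q^+(Y,B)$ by
\[
d_B^q\,T_{\varphi,u}\mu=\varphi_*(u\,d_A^p\mu).
\]
Equivalently, $T_{\varphi,u}\mu=\varphi_*(w\mu)$, where $w=u\,d_A^p/(d_B\circ\varphi)^q$. Call $w$ the \emph{weight}.
\end{definition}

This map is additive and positively homogeneous. Its inverse has the same form, with homeomorphism $\varphi^{-1}$ and weight $1/(w\circ\varphi^{-1})$.

\begin{theorem}\label{thm:structure}
Each $T_{\varphi,u}$ is an order isomorphism and a homeomorphism. If $U$ has no isolated points, then every order isomorphism $T:\M_p^+(X,A)\to\M_q^+(Y,B)$ that is a homeomorphism has this form.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:comparison} we may work with the map $S:\M^+(U)\to\M^+(V)$ defined by $S(d_A^p\mu)=d_B^q\,T\mu$. The map $\sigma\mapsto\varphi_*(u\sigma)$ and its inverse preserve the order and are weakly continuous. This gives the first statement.

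Conversely, let $S$ be an order isomorphism and a homeomorphism. Then $S0=0$. For $\sigma\neq0$, the interval $[0,\sigma]$ is totally ordered if and only if $\sigma$ is a multiple of a Dirac measure. Indeed, if the support contains two points, then the restrictions of $\sigma$ to disjoint neighborhoods of them are incomparable. Moreover, positive multiples of $\delta_x$ and $\delta_y$ are comparable if and only if $x=y$. So there is a bijection $\varphi:U\to V$ such that
\[
S(t\delta_x)=g(x,t)\,\delta_{\varphi(x)}\qquad(x\in U,\ t>0),
\]
where $g$ is positive and increasing in $t$. By \eqref{eq:flatdirac} and the continuity of $S$, both $\varphi$ and $g(\cdot,t)$ are continuous. By symmetry, so is $\varphi^{-1}$.

For distinct points $x_1,\dots,x_N$, the sum $\sum_it_i\delta_{x_i}$ is the supremum of its terms. Since $S$ preserves suprema,
\begin{equation}\label{eq:sums}
S\Bigl(\sum_it_i\delta_{x_i}\Bigr)=\sum_ig(x_i,t_i)\,\delta_{\varphi(x_i)}.
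\end{equation}
Given $x$, choose $x_i\to x$ with $x_i\neq x$. Then $s\delta_x+t\delta_{x_i}\to(s+t)\delta_x$. Applying $S$ and comparing total masses, we obtain $g(x,s)+g(x,t)=g(x,s+t)$. An increasing additive function is linear. So $g(x,t)=t\,u(x)$, where $u$ is positive and continuous.

If $u(x_i)\to\infty$, then $\delta_{x_i}/u(x_i)\to0$ while the images have mass $1$, which is impossible. So $u$ is bounded, and by symmetry so is $1/u$. By \eqref{eq:sums}, $S\sigma=\varphi_*(u\sigma)$ for all finitely supported $\sigma$. By density and continuity, this holds for all $\sigma$.
\end{proof}

\subsection{Moduli of continuity}

In this subsection $U$ and $V$ carry the metrics $\rho_A$ and $\rho_B$.

\begin{proposition}\label{prop:moduli}
Let $T=T_{\varphi,u}$.
\begin{enumerate}
\item $T$ is uniformly continuous on bounded sets if and only if $\varphi$ and $u$ are uniformly continuous.
\item If $\varphi$ and $u$ are Lipschitz, then, with $M$ as in Proposition \ref{prop:comparison},
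\[
W_q(T\mu,T\nu)^q\le C\,M^{1-1/p}\,W_p(\mu,\nu),
\]
where $C$ depends only on $p$, $q$, $\sup u$ and the two Lipschitz numbers.
\item If $p=q=1$ and $T$ is Lipschitz, then $\varphi$ and $u$ are Lipschitz.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S\sigma=\varphi_*(u\sigma)$. By \eqref{eq:flatdirac}, $F_A(\delta_x,\delta_y)=\rho_A(x,y)$ and
\[
e(x,y):=F_B(S\delta_x,S\delta_y)=|u(x)-u(y)|+\min(u(x),u(y))\,\rho_B(\varphi(x),\varphi(y)).
\]
The Dirac measures form a bounded subset of $\M^+(U)$, and $\inf u>0$. With Proposition \ref{prop:comparison}, this gives (3) and the forward direction of (1).

For the rest, suppose that $e\le\eps+C\rho_A$, where $\eps\geq0$ and $C\geq\sup u$. Let $\eta$ be a partial coupling of $\sigma$ and $\tau$, and let $f:V\to[-1,1]$ be $1$-Lipschitz. By \eqref{eq:dual}, $u(x)f(\varphi(x))-u(y)f(\varphi(y))\le e(x,y)$. Therefore
\[
(S\sigma)(f)-(S\tau)(f)\le\eta(e)+C\bigl((\sigma-\eta_1)(U)+(\tau-\eta_2)(U)\bigr).
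\]
Taking the supremum over $f$ and the infimum over $\eta$,
\[
F_B(S\sigma,S\tau)\le\eps\,\sigma(U)+C\,F_A(\sigma,\tau).
\]
The function $e$ is bounded. So if $\varphi$ and $u$ are uniformly continuous, then a suitable $C$ exists for each $\eps>0$. If they are Lipschitz, then we may take $\eps=0$. Now apply Proposition \ref{prop:comparison}.
\end{proof}

Theorem \ref{thm:structure} and Proposition \ref{prop:moduli}, applied to $T$ and $T^{-1}$, yield the classification of metric pairs. For the existence statements, take $u=1$.

\begin{theorem}\label{thm:pairs}
Assume that $U$ has no isolated points. Consider order isomorphisms $\M_p^+(X,A)\to\M_q^+(Y,B)$.
\begin{enumerate}
\item There is a bicontinuous one if and only if $U$ and $V$ are homeomorphic.
\item There is a uniform one if and only if $(U,\rho_A)$ and $(V,\rho_B)$ are uniformly homeomorphic.
\item For $p=q=1$, there is a bi-Lipschitz one if and only if $(U,\rho_A)$ and $(V,\rho_B)$ are bi-Lipschitz equivalent.
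\end{enumerate}
\end{theorem}

\section{Euclidean domains}

From now on $X=Y=\R^n$ with $n\geq2$, and $U=\Omega$ and $V=\Omega'$ are domains.

\subsection{Uniform and linear classification}\label{sec:uniform}

\begin{proposition}\label{prop:alldim}
In every dimension, each of the conditions (b) and (c) of Theorem \ref{thm:main} is equivalent to the existence of a quasihyperbolic homeomorphism $\Omega\to\Omega'$. Each of (d) and (e) is equivalent to the existence of a solid one.
\end{proposition}

\begin{proof}
For (d) and (e) this is Theorem \ref{thm:pairs}(2).

A map as in (b) restricts to a bi-Lipschitz order isomorphism of the positive cones, so Theorem \ref{thm:pairs}(3) gives a quasihyperbolic homeomorphism. Conversely, if $\Phi$ is quasihyperbolic, then $T_{\Phi,1}$ is additive, homogeneous and bi-Lipschitz for $W_1$. By \eqref{eq:KR}, its extension to differences satisfies (b).

For (c), let $f$ vanish on $A$ and let $g=f/d_A$ on $\Omega$. If $d_A(x)=m$ and $d_A(y)=\ell$, then
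\[
g(x)-g(y)=\frac{f(x)-f(y)}{m}-\Bigl(1-\frac{\ell}{m}\Bigr)g(y).
\]
If $f$ is Lipschitz, then $|g|\le L(f)$ and $|f(x)-f(y)|\le L(f)d_1(x,y)$, so $g$ is Lipschitz for $\rho_A$ by Lemma \ref{lem:pointwise}. If $g$ is Lipschitz for $\rho_A$, then it is bounded, and the same identity and lemma show that $f$ is Lipschitz. So, as in \cite{We}, $\Lip(\R^n,A)$ is isomorphic to the Riesz space $\Lip(\Omega,\rho_A)$ of all $\rho_A$-Lipschitz functions. Hence a quasihyperbolic homeomorphism gives (c).

Conversely, an isomorphism $\Lip(\Omega,\rho_A)\to\Lip(\Omega',\rho_B)$ sends $1$ to an order unit, that is, to a Lipschitz function with positive infimum. After dividing by this function we may assume that $1$ is sent to $1$. Garrido and Jaramillo \cite{GJ} proved that complete metric spaces whose Lipschitz functions are isomorphic as unital vector lattices are bi-Lipschitz equivalent. This gives a quasihyperbolic homeomorphism.
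\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:alldim} and \eqref{eq:chain}, in every dimension
\begin{equation}\label{eq:implications}
\text{(b)}\iff\text{(c)}\implies\text{(a)}\implies\text{(d)}\iff\text{(e)}.
\end{equation}
For $n\neq4$, Proposition \ref{prop:alldim} and Theorem \ref{thm:TV} show that (e) implies (b).
\end{proof}

\begin{remark}
Without the order, the completed spaces do not distinguish any two domains in $\R^n$. The completion of $\M_1(\Omega)$ is the Lipschitz-free space $\F(\R^n/A)$. It is complemented in $\F(\R^n)$, by Whitney extension. It contains a complemented copy of the free space of a ball, since a small closed ball in $\Omega$ is a Lipschitz retract of $\R^n/A$. By \cite{Ka}, $\F(\R^n)$ is isomorphic both to the free space of a ball and to its own countable $\ell^1$-sum. So Pe\l czy\'nski's decomposition method gives $\F(\R^n/A)\cong\F(\R^n)$.
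\end{remark}

\subsection{H\"older and isometric classification}\label{sec:holder}

The threshold in Theorem \ref{thm:holder} comes from \eqref{eq:dirac}. Moving an atom by $\eps$ costs $\eps^q$, but changing its mass by $\eps$ costs a multiple of $\eps$.

\begin{lemma}\label{lem:weight}
Suppose that $T_{\varphi,u}:\M_p^+(\Omega)\to\M_q^+(\Omega')$ is $\alpha$-H\"older on bounded sets, with $\alpha>1/q$. Then its weight is constant. In particular, $(d_B\circ\varphi)^q\asymp d_A^p$.
\end{lemma}

\begin{proof}
Let $Q\subset\Omega$ be a closed ball and let $c=\min_Q(d_B\circ\varphi)^q>0$. For $x,y\in Q$, \eqref{eq:dirac} gives
\[
c\,|w(x)-w(y)|\le W_q\bigl(w(x)\delta_{\varphi(x)},w(y)\delta_{\varphi(y)}\bigr)^q\le C\,W_p(\delta_x,\delta_y)^{\alpha q}\le C|x-y|^{\alpha q}.
\]
Since $\alpha q>1$, the derivative of $w$ vanishes everywhere. As $\Omega$ is connected, $w$ is constant. The last statement follows from $u\asymp1$.
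\end{proof}

\begin{lemma}\label{lem:mazur}
Let $p\le q$ and let $\Phi:\Omega\to\Omega'$ be quasihyperbolic with $(d_B\circ\Phi)^q\asymp d_A^p$. Then $\Phi_*:\M_p^+(\Omega)\to\M_q^+(\Omega')$ is an order isomorphism that is $p/q$-H\"older, and its inverse is Lipschitz on bounded sets.
\end{lemma}

\begin{proof}
The map $\Phi_*$ has the form in Definition \ref{def:T}, with weight $1$. By Lemma \ref{lem:pointwise}, applied in both domains,
\[
d_p(x,y)^p\asymp m^p\rho_A(x,y)^p,\qquad d_q(\Phi(x),\Phi(y))^q\asymp m^p\rho_A(x,y)^q\qquad(x\neq y).
\]
Pushing forward by $\Phi\times\Phi$ is a bijection from the partial couplings of $\mu,\nu$ to those of $\Phi_*\mu,\Phi_*\nu$. It changes the term $R$ in \eqref{eq:Wp} by a bounded factor. So, with $I_s(\gamma)=\gamma(m^p\rho_A^s)+R(\gamma)$,
\[
W_p(\mu,\nu)^p\asymp\inf_\gamma I_p(\gamma),\qquad W_q(\Phi_*\mu,\Phi_*\nu)^q\asymp\inf_\gamma I_q(\gamma).
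\]
Since $\rho_A\le2$, we have $I_q\le2^{q-p}I_p$. Since $\gamma(m^p)+R(\gamma)\le M$, H\"older's inequality gives $I_p\le M^{1-p/q}I_q^{p/q}$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Any $T$ as in the statement is a uniform order isomorphism. By Theorem \ref{thm:structure} and Proposition \ref{prop:moduli}(1), $T=T_{\varphi,u}$ with $\varphi$ solid.

(1) Necessity follows from Theorem \ref{thm:main}. If the domains are quasiconformally equivalent, then \eqref{eq:chain} and Theorem \ref{thm:TV} give a quasihyperbolic homeomorphism $\Phi$. By Proposition \ref{prop:moduli}(2), on bounded sets $T_{\Phi,1}$ is $1/q$-H\"older and its inverse is $1/p$-H\"older.

(2) For $\mu\neq0$ we have $W_p(t\mu,0)=t^{1/p}W_p(\mu,0)$ and $W_q(T(t\mu),0)=t^{1/q}W_q(T\mu,0)$. Letting $t\to0$ shows that $\alpha\le p/q$.

(3) Here $\alpha>1/q$ or $\beta>1/p$. If $T$ exists, then Lemma \ref{lem:weight}, applied to $T$ or to $T^{-1}$, gives $(d_B\circ\varphi)^q\asymp d_A^p$. By Theorem \ref{thm:TV} and \eqref{eq:samedist}, the same relation holds for a quasihyperbolic, and hence quasiconformal, homeomorphism. Conversely, a quasiconformal map with this relation is solid. So it too may be replaced with a quasihyperbolic map $\Phi$ with this relation, and Lemma \ref{lem:mazur} applies.

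Finally, let $p=q$. If $\Phi$ is quasihyperbolic and $d_B\circ\Phi\asymp d_A$, then by \eqref{eq:density} the pointwise Lipschitz constants of $\Phi$ and $\Phi^{-1}$ are bounded. So $\Phi$ is bi-Lipschitz for the inner metrics. Conversely, let $\varphi$ be bi-Lipschitz for the inner metrics. These agree locally with the Euclidean metric, so $\varphi$ is quasiconformal. Also $d_B\circ\varphi\asymp d_A$, because $d_A(x)$ is the infimum of the lengths of the paths in $\Omega$ that start at $x$ and leave every compact subset.
\end{proof}

\begin{example}
Case (3) can occur with $p<q$. Let $\Omega$ be the unit disc, let $\Omega'$ be the interior of the von Koch snowflake, and let $s=\log3/\log4$. The standard parametrization $\varphi$ of the snowflake by the circle satisfies $|\varphi(a)-\varphi(a')|\asymp|a-a'|^s$. It is quasisymmetric, so it extends to a quasiconformal, and hence quasisymmetric, map of the plane (see \cite[Chapter I]{Le}). For $x\in\Omega$, choose $a,a'$ on the circle with $|x-a|=|a-a'|=d_A(x)$. By quasisymmetry,
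\[
d_B(\varphi(x))\asymp|\varphi(x)-\varphi(a)|\asymp|\varphi(a')-\varphi(a)|\asymp d_A(x)^s .
\]
So the exponents $\alpha=p/q$ and $\beta=1$ are attained when $q/p$ is the dimension of the snowflake curve.
\end{example}

\begin{proposition}\label{prop:isometry}
In every dimension, there is an isometric order isomorphism $\M_p^+(\Omega)\to\M_p^+(\Omega')$ if and only if a similarity of $\R^n$ maps $\Omega$ onto $\Omega'$.
\end{proposition}

\begin{proof}
A similarity $\varphi$ with ratio $\lambda$ gives the isometry $\lambda^{-p}\varphi_*$. Conversely, an isometric order isomorphism equals $T_{\varphi,u}$ by Theorem \ref{thm:structure}. Let $x,y$ lie in a sufficiently small neighborhood of a given point. By \eqref{eq:dirac}, the function $t\mapsto W_p(\delta_x,t\delta_y)^p$ has a corner at $t=1$. It equals $W_p(w(x)\delta_{\varphi(x)},tw(y)\delta_{\varphi(y)})^p$, which is affine on each side of $t=w(x)/w(y)$. So $w$ is locally constant. Taking $t=1$ gives $w\,|\varphi(x)-\varphi(y)|^p=|x-y|^p$. Thus $\varphi$ agrees locally with a similarity, and since $\Omega$ is connected it does so globally.
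\end{proof}

\subsection{Planar domains}\label{sec:plane}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
(1) By Koebe's one-quarter theorem, $u=(d_B\circ\varphi)/(|\varphi'|d_A)$ takes values in $[\frac14,4]$. So $T_\varphi=T_{\varphi,u}$ is an order isomorphism. Let $b=\sup d_B|\psi''/\psi'|$. Bieberbach's inequality $|a_2|\le2$, applied to $\psi$ on the disc with center $z$ and radius $d_B(z)$, gives $b\le4$.

Let $f\in\Lip(\C,B)$ with $L(f)\le1$. Define $g=(f|\psi'|)\circ\varphi$ on $\Omega$ and $g=0$ on $A$, so that $(T_\varphi\mu)(f)=\mu(g)$. Since $|f|\le d_B$, we have $|g|\le4d_A$, and so $g$ is continuous. On $\Omega$ it is locally Lipschitz, and almost everywhere
\[
|\nabla g|\le\bigl(|\nabla f|+|f|\,|\psi''/\psi'|\bigr)\circ\varphi\le1+b .
\]
Hence $L(g)\le1+b$, and \eqref{eq:KR} gives $\norm{T_\varphi}\le1+b$.

In the other direction, applying $T_\varphi$ to $\delta_x-\delta_y$ shows that $|g(x)-g(y)|\le\norm{T_\varphi}\,|x-y|$ for $x,y\in\Omega$. Fix $z\in\Omega'$ and take $f(\zeta)=\max(d_B(z)-|\zeta-z|,0)$. Let $\zeta$ leave $z$ with unit speed in a direction of steepest descent of $|\psi'|$. Initially $f|\psi'|$ decreases at the rate $|\psi'(z)|+d_B(z)|\psi''(z)|$, while $\psi(\zeta)$ has speed $|\psi'(z)|$. Therefore $\norm{T_\varphi}\geq1+d_B(z)|\psi''(z)/\psi'(z)|$. This proves the formula. If $\Omega'$ is the unit disc and $\psi(z)=z/(1-z)^2$, then $\psi''(0)/\psi'(0)=4$, so the norm is $5$.

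(2) Let $T$ be as in Theorem \ref{thm:main}(b). On the positive cone $T=T_{\varphi,u}$, with a continuous weight $w$. For $y$ near $x$, \eqref{eq:dirac} gives
\[
\min(w(x),w(y))\,|\varphi(x)-\varphi(y)|\le\norm{T\delta_x-T\delta_y}_{\KR}\le\norm{T}\,|x-y|.
\]
With the same estimate for $T^{-1}$, we obtain
\[
\frac1{w(x)\norm{T^{-1}}}\le\liminf_{y\to x}\frac{|\varphi(y)-\varphi(x)|}{|y-x|}\le\limsup_{y\to x}\frac{|\varphi(y)-\varphi(x)|}{|y-x|}\le\frac{\norm{T}}{w(x)}.
\]
Thus $H_\varphi\le\norm{T}\norm{T^{-1}}$, which is the lower bound.

By the measurable Riemann mapping theorem, a $K$-quasiconformal map $\Omega\to\Omega'$ is a composition of $N\le1+\log_2K$ maps between proper subdomains of $\C$, each of which is $2$-quasiconformal \cite[\S I.4]{Le}. These factors are solid with a universal modulus of continuity. By Theorem \ref{thm:TV} and Proposition \ref{prop:moduli}(2), consecutive domains satisfy $D\le C_0$ for an absolute constant $C_0$. Composing, $D(\Omega,\Omega')\le C_0^N\le C_0K^{\log_2C_0}$.
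\end{proof}

\section{Dimension four}\label{sec:four}

In this section we construct two domains in $\R^4$ that admit a solid homeomorphism but no quasiconformal one. We first obtain an obstruction for prescribed boundary values. We then remove finite clusters of points so as to force those boundary values. Akbulut and Ruberman \cite{AR} make a similar passage from relative to absolute examples in the smooth category, by a different method.

We use three facts from \cite[\S17 and Theorem 35.1]{Va}.
\begin{enumerate}[(Q1)]
\item A quasiconformal homeomorphism between domains extends over an isolated boundary point, with the same dilatation, and sends it to an isolated boundary point.
\item A quasiconformal homeomorphism between the interiors of compact smooth $n$-dimensional submanifolds of $\R^n$ extends to a homeomorphism of their closures.
\item A homeomorphism that is locally $K$-quasiconformal off a closed smooth hypersurface is $K$-quasiconformal.
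\end{enumerate}

\begin{lemma}\label{lem:cork}
There are compact connected smooth $4$-dimensional submanifolds $C_0,C_1\subset\R^4$ and a homeomorphism $h:C_0\to C_1$ with the following properties. The map $h$ is bi-Lipschitz on a neighborhood of $\partial C_0$ in $C_0$. No homeomorphism $C_0\to C_1$ that agrees with $h$ on $\partial C_0$ is quasiconformal in the interior.
\end{lemma}

\begin{proof}
Donaldson and Sullivan \cite{DS} proved that there are closed simply connected smooth $4$-manifolds $M_0$ and $M_1$ that are homeomorphic but not quasiconformally homeomorphic. By Wall's theorem \cite{Wa} they are smoothly h-cobordant. By the cork theorem \cite{CFHS,Ma}, the h-cobordism is a smooth product outside a sub-h-cobordism between compact contractible submanifolds $C_i\subset M_i$. In particular, there is a diffeomorphism
\[
G:M_0\setminus\operatorname{int}C_0\to M_1\setminus\operatorname{int}C_1 .
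\]
The sub-h-cobordism may be taken to be diffeomorphic to the $5$-ball \cite[Addendum (B)]{Ki}. So each $C_i$ embeds smoothly in $S^4$, and hence in $\R^4$.

By Freedman's h-cobordism theorem \cite[\S7.1]{FQ}, the sub-h-cobordism is a topological product relative to its sides. So $G|_{\partial C_0}$ extends to a homeomorphism $C_0\to C_1$. Choose smooth closed collars of the two boundaries. Let $h$ be $G|_{\partial C_0}\times\mathrm{id}$ on the collar. The closure of the complement of each collar is a copy of $C_i$, and there we let $h$ be the above extension. On the collar, $h$ is a diffeomorphism of compact submanifolds and is therefore bi-Lipschitz.

Suppose that a homeomorphism $C_0\to C_1$ agrees with $h$ on the boundary and is quasiconformal in the interior. Together with $G$ it defines a homeomorphism $M_0\to M_1$. By (Q3), applied in finitely many charts, this homeomorphism is quasiconformal. This contradicts the choice of $M_0$ and $M_1$.
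\end{proof}

Let $D_i$ be the interior of $C_i$. Let $N$ be a relatively open neighborhood of $\partial C_0$ in $C_0$ on which $h$ is $L$-bi-Lipschitz.

\begin{lemma}\label{lem:solid}
Let $Z$ be a compact set such that $\partial C_0\subset Z\subset N$ and $C_0\setminus Z$ is a domain. Then $h:C_0\setminus Z\to C_1\setminus h(Z)$ is solid.
\end{lemma}

\begin{proof}
Let $j$ and $j'$ be the distance ratio metrics of the two domains. The distances to their complements are the distances to $Z$ and $h(Z)$. For $x\in N$ we have $\dist(h(x),h(Z))\geq\dist(x,Z)/L$. Hence $j'(h(x),h(y))\le L^2j(x,y)$ for $x,y\in N\setminus Z$.

Choose $r>0$ such that $N$ contains all points of $C_0$ within distance $r$ of $Z$. Suppose that $j(x,y)\le\log2$. By \eqref{eq:log}, either both points lie in $N$, or both lie in the compact set $\{x\in C_0\mid\dist(x,Z)\geq r/2\}$. On this compact set $h$ is uniformly continuous from $j$ to $j'$. So $h$ is uniformly continuous. The same argument applies to $h^{-1}$.
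\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Choose points $e_1,e_2,\ldots\in D_0$ that accumulate at every point of $\partial C_0$ and whose distances $t_i$ to $\partial C_0$ satisfy $t_{i+1}\le t_i/4$. Let $E_i$ be a set of exactly $i$ points within distance $t_i/(2i)$ of $e_i$, and let $E=\bigcup_iE_i$. Taking $t_1$ small, we may assume that $E\subset N$. The distance from a point of $E_i$ to $\partial C_0$ lies in $[t_i/2,3t_i/2]$. By \eqref{eq:log} and the estimates of Section \ref{sec:qc}, in the metric $k_{D_0}$ we have
\begin{equation}\label{eq:clusters}
\operatorname{diam}E_i\le2/i,\qquad\dist(E_i,E_{i'})\geq\log\tfrac43\quad(i\neq i').
\end{equation}
The set $E$ is closed and discrete in $D_0$, so
\[
\Omega=D_0\setminus E,\qquad\Omega'=D_1\setminus h(E)
\]
are bounded domains. By Lemma \ref{lem:solid} with $Z=\partial C_0\cup E$, the map $h:\Omega\to\Omega'$ is solid. By Proposition \ref{prop:alldim}, (d) and (e) hold.

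Suppose that $g:\Omega\to\Omega'$ is a quasiconformal homeomorphism. The isolated boundary points of the two domains are the points of $E$ and of $h(E)$. By (Q1), applied to $g$ and $g^{-1}$, the map $g$ extends to a quasiconformal homeomorphism $D_0\to D_1$ with $g(E)=h(E)$. By (Q2), it extends further to a homeomorphism $C_0\to C_1$.

Let $f=h^{-1}\circ g$. This is a homeomorphism of $C_0$ with $f(E)=E$. It is solid on $D_0$, by \eqref{eq:chain} and Lemma \ref{lem:solid} with $Z=\partial C_0$. So by \eqref{eq:clusters} there is an $i_0$ such that, for $i\geq i_0$, each of $f(E_i)$ and $f^{-1}(E_i)$ lies in a single cluster. Let $i\geq i_0$ and suppose that $f(E_i)\subset E_{i'}$. Counting points gives $i'\geq i\geq i_0$. Therefore $f^{-1}(E_{i'})$ lies in a single cluster, which must be $E_i$, and so $i'\le i$. Hence $f(E_i)=E_i$ for all $i\geq i_0$.

Every point of $\partial C_0$ is the limit of a subsequence of the clusters $E_i$, whose Euclidean diameters tend to $0$. By continuity, $f$ is the identity on $\partial C_0$. That is, $g=h$ on $\partial C_0$, which contradicts Lemma \ref{lem:cork}. Thus (a) fails, and by \eqref{eq:implications} so do (b) and (c).
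\end{proof}

\end{document}
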